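# How Slow Is Sinkhorn's Algorithm on Sparse Random Choice Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Galichon, Gao and Ugander bound the convergence rate of Sinkhorn's algorithm by the algebraic connectivity of the data, times a factor that depends on the unknown scaling. They ask how far the dependence on dimension can be improved, and how it trades off against accuracy. We answer both questions for a basic random instance: $m$ equally strong items, about $cm$ random pairwise comparisons with $c>1$ fixed, and estimation on the largest strongly connected set of items. With high probability the algebraic connectivity is at least $(\log m)^{-5}$, yet the relaxation time of the algorithm is $m^{\alpha+o(1)}$, where

$$\alpha=\frac{\log 2}{5(c\rho-\log c)},\qquad \rho=1-e^{-c\rho}>0 .$$

The exponent is unbounded as $c\downarrow1$. For fixed $0<x<\alpha$, the Jacobian has $m^{1-x/\alpha+o(1)}$ eigenvalues within $m^{-x}$ of one. When $\varepsilon$ is a fixed negative power of $m$, the worst start within a factor two of the solution takes $\min\{\varepsilon^{-\alpha/(1+\alpha)},m^\alpha\}\,m^{o(1)}$ iterations to reach an optimality gap of $\varepsilon$ per observation.

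## 1. Introduction

Scores for players, products or models are often fitted to pairwise comparisons by an iteration due to Zermelo (1929). Qu, Galichon, Gao and Ugander (2023), henceforth QGGU, show that this iteration and its relatives for Luce choice models are instances of Sinkhorn's algorithm for matrix balancing. They then prove that each iteration reduces the optimality gap by a fraction at least

$$e^{-4B}\,\lambda_{-2}(\mathcal L)/\min\{l_0,l_1\}.$$

Here $\lambda_{-2}(\mathcal L)$ is the algebraic connectivity of the bipartite graph of the matrix, $l_0$ and $l_1$ are its largest column and row sums, and $B$ bounds the logarithmic scalings on a sublevel set.

Everything in this bound except $B$ can be read from the design of the comparisons. One may hope that the factor involving $B$ matters only for contrived inputs. QGGU evaluate a refined bound on random matrices of constant density and observe quadratic growth in the dimension. They ask whether a logarithmic dependence is possible, and they raise the trade-off between dimension and accuracy as a further question.

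We study these questions when all items are equally strong and each takes part in a bounded mean number of random comparisons. No adversary chooses the design or the outcomes.

Our first contribution is the exact polynomial order of the relaxation time, and of the number of slow modes at every polynomial time scale (Theorem 1). The design is well connected up to logarithmic factors, but the algorithm is slower by the factor $m^{\alpha+o(1)}$. Since $\alpha$ is unbounded, no fixed power of the dimension accounts for the discrepancy for all $c>1$.

Our second contribution is the exact trade-off for the nonlinear iteration, in the worst case over starts within a factor two of the solution (Theorem 2). The optimality gap decays like $t^{-1-1/\alpha}$ until time $m^{\alpha}$, and only then does linear convergence take over. We do not analyze the transient from a prescribed distant start, such as the all-ones vector.

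The cause is a population of rare local configurations. Chains of items with one loss each lift a few estimated scores far above the rest. An item that lost only to such an item, and beat only an ordinary one, is then almost invisible to the likelihood. Most of the proof shows that no other mechanism is slower or more common.

## 2. Related Work

### 2.1. Choice Modeling

Ford (1957) and Hunter (2004) prove convergence of Zermelo's iteration on strongly connected data. Vojnovic, Yun and Zhou (2023) bound its rate by algebraic connectivity when the scores lie in a given box, with constants that deteriorate as the box grows. Han, Lu and Xu (2026) express the local rates of a family of such iterations through their Jacobians, and approximate them by population quantities. Uniform statistical guarantees on random designs, such as those of Chen, Gao and Zhang (2022), assume mean degree at least of order $\log m$. At bounded mean degree, the population quantities miss the configurations that determine our rate.

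### 2.2. Matrix Balancing

Knight (2008) identifies the asymptotic rate of doubly stochastic scaling with the squared second singular value of the scaled matrix. QGGU extend this to general marginals. For doubly stochastic scaling, He (2026) obtains a global bound in terms of the same spectral gap and the size of the logarithmic scalings. We borrow his potential function in the proof of Theorem 2. These results leave the gap of the *scaled* matrix to be determined, which is our task.

Lower bounds for Sinkhorn's algorithm are known for specially constructed matrices (Kalantari and Khachiyan 1993, He 2025, 2026). We know of no earlier result giving a polynomial lower bound, or its exponent, for random comparison data.

### 2.3. Sparse Random Digraphs

Rare local structures are known to produce polynomially small stationary probabilities on random digraphs (Addario-Berry, Balle and Perarnau 2020, Cai and Perarnau 2020). In our problem the edge weights come from a global nonlinear optimization, so they must be localized before they can be counted.

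Several of our tools adapt known ideas.

- Lemma 3 uses the depth-first search argument of Krivelevich and Sudakov (2013).
- Lemma 4 is a directed analogue of the expansion of large connected sets in the giant component (Fountoulakis and Reed 2008). Its edge-deletion argument is familiar from percolation (Pete 2008).
- Lemma 7 combines expander pruning (Saranurak and Wang 2019) with a one-sided form of leave-one-out analysis (Chen, Fan, Ma and Wang 2019).

## 3. Preliminaries on Pairwise Comparisons and Matrix Balancing

### 3.1. The Iteration and Its Rate

Let $H$ be a strongly connected digraph with $n$ arcs, where $j\to k$ records that $k$ was chosen over $j$. An *edge* is an arc with its direction ignored. The participation matrix $A$ has one row per arc, with ones at its two ends. The target row sums are one, and the target column sum $q_j$ is the in-degree of $j$. A full Sinkhorn iteration is

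$$s_j^{+}=q_j\Big/\sum_{e=\{j,k\}}\frac1{s_j+s_k}.\tag{1}$$

It never decreases the log-likelihood $\ell(s)$. Write the maximum likelihood estimate as $\hat s=e^{\theta}$, normalized so that $\theta$ has median zero. The scaled matrix has entries $\hat A_{ej}=\hat s_j/(\hat s_j+\hat s_k)$ for $e=\{j,k\}$.

In logarithmic coordinates, the Jacobian of (1) at $\hat s$ is the stochastic matrix $M=\operatorname{diag}(q)^{-1}\hat A^T\hat A$. It is self-adjoint and positive semidefinite for the average $\langle u\rangle=n^{-1}\sum_jq_ju_j$. Its second largest eigenvalue is the asymptotic rate $\lambda_\infty$ of QGGU. We call $\tau=1/(1-\lambda_\infty)$ the *relaxation time*.

With variances taken under $\langle\cdot\rangle$, we measure error by

$$\operatorname{gap}(s)=\frac{\ell(\hat s)-\ell(s)}n,\qquad \operatorname{err}(s)=\operatorname{Var}(\log s-\theta).$$

The first is QGGU's optimality gap after a row update, with the marginals normalized to total mass one.

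### 3.2. Flows and Lengths

Let $\sigma(t)=1/(1+e^{-t})$. Give the arc $e=(j\to k)$ the *flow* $f_e=\sigma(\theta_j-\theta_k)$ and the *length* $h_e=|\theta_j-\theta_k|$. The likelihood equations say exactly that $f$ is a circulation: inflow equals outflow at every vertex. Direct calculation gives

$$\mathcal E(u):=\langle u\,(I-M)u\rangle=\frac1n\sum_{e=(j\to k)}f_e(1-f_e)(u_j-u_k)^2,\qquad \tfrac14e^{-h_e}\le f_e(1-f_e)\le e^{-h_e}.\tag{2}$$

A graph has *edge expansion at least* $h$ if every set $U$ of at most half its vertices has at least $h|U|$ boundary edges. If its degrees are at most $d$, Cheeger's inequality then bounds its algebraic connectivity below by $h^2/(2d)$.

### 3.3. The Random Model

Fix $c>1$. Let $D$ be the digraph on $m$ items in which each ordered pair is an arc independently with probability $c/m$. Thus a pair is compared with probability about $2c/m$, and each outcome is a fair coin. The estimate does not exist on all of $D$, so we let $H$ be the largest strong component.

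Let $\rho>0$ solve $\rho=1-e^{-c\rho}$. With high probability (w.h.p.), $|H|=(\rho^2+o(1))m$ and all other strong components have $o(m)$ vertices (Karp 1990, Łuczak 1990). Put

$$L=\log m,\qquad \beta=c\rho-\log c,\qquad \kappa=\frac5{\log4},\qquad \alpha=\frac1{2\kappa\beta}=\frac{\log2}{5\beta}.\tag{3}$$

Then $e^{-\beta}=c(1-\rho)<1$. We write $X=m^{x+o(1)}$ when $\log X/\log m\to x$ in probability.

## 4. Convergence of Sinkhorn's Algorithm on Random Comparisons

Proofs are in the appendices.

### 4.1. Sharp Asymptotic Rate

**Theorem 1 (Slow Spectrum).** *Fix $c>1$. In the model of Section 3.3:*

*(a) $\min\{l_0,l_1\}\le2$, and w.h.p. $\lambda_{-2}(\mathcal L)\ge(\log m)^{-5}$.*

*(b) $\tau=m^{\alpha+o(1)}$.*

*(c) For fixed $x\in(0,\alpha)$, the number of eigenvalues of $M$ in $[1-m^{-x},1)$ is $m^{1-x/\alpha+o(1)}$.*

As $c\downarrow1$ we have $\alpha\sim\log2/(5(c-1))$. Some values follow.

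| $c$ | 2 | 1.5 | 1.1 | 1.05 |
|---|---|---|---|---|
| $\alpha$ | 0.15 | 0.30 | 1.41 | 2.80 |

Part (c) shows that the slowness is spread over many modes. Deflating any $m^{o(1)}$ eigenvectors leaves the exponent in (b) unchanged.

### 4.2. Iteration Complexity

Let $T_{\rm gap}(\varepsilon)$ be the least $t$ such that every start with $\hat s/2\le s^{(0)}\le2\hat s$ has $\operatorname{gap}\le\varepsilon$ from iteration $t$ onward. Define $T_{\rm err}(\varepsilon)$ in the same way.

**Theorem 2 (Dimension versus Accuracy).** *Fix $c>1$ and $\gamma>0$, and let $\varepsilon=m^{-\gamma}$. In the model of Section 3.3,*

$$T_{\rm gap}(\varepsilon)=\min\{\varepsilon^{-\alpha/(1+\alpha)},\,m^\alpha\}\,m^{o(1)},\qquad T_{\rm err}(\varepsilon)=\min\{\varepsilon^{-\alpha},\,m^\alpha\}\,m^{o(1)}.$$

**Remark 1 (Limits of Connectivity Bounds).** Suppose a guarantee reduces the gap by a fixed fraction per iteration and covers these starts. Theorem 2 forces that fraction to be at most $m^{-\alpha+o(1)}$. By Theorem 1(a), any replacement for the factor $e^{-4B}$ must therefore be at most $m^{-\alpha+o(1)}$ on these data.

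### 4.3. Bottlenecks

Both theorems follow from matching bounds on the number of items that are attached to the rest only by long edges.

**Proposition 1 (Few Bottlenecks).** *Fix $c>1$ and $x,\delta>0$. W.h.p., the edges of length at most $xL$ form a graph with a component $H_x$ that has edge expansion at least $L^{-4}$ and satisfies $|H\setminus H_x|\le m^{1-x/\alpha+\delta}$.*

**Proposition 2 (Many Bottlenecks).** *Fix $c>1$, $x\in(0,\alpha)$ and $\delta\in(0,x)$. W.h.p., $H$ contains at least $m^{1-x/\alpha-\delta}$ vertex-disjoint paths $y\to z\to v$ such that $z$ has no other arcs in $H$ and*

$$(x-\delta)L\le\theta_z-\theta_y=\theta_v-\theta_z\le(x+\delta)L.$$

**Remark 2 (Origin of the Exponent).** Suppose $v$ has one loss and sits at the end of five chains of $k$ items, each with one loss. Some chain carries flow below $1/5$, so $\theta$ rises along it by more than $k\log4$. An item between $v$ and the bulk then has relaxation time at least of order $2^k$. Each chain item costs a factor $e^{-\beta}$ in probability, so about $me^{-5\beta k}$ such configurations occur. The number five appears because it maximizes $\log(d-1)/d$ over integers $d$.

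## 5. Conclusion

On sparse random comparisons, the rate of Sinkhorn's algorithm is set by rare patterns of outcomes that the algebraic connectivity of the design does not detect. We have found the resulting exponents for the spectrum, and for the iteration count from the worst start near the solution. It remains open to prove the same iteration count from the all-ones start, and to find the exponents for larger choice sets and unequal strengths.

## Appendix A. Level Sets and Cuts

For $U\subseteq H$, let $\operatorname{out}(U)$ and $\operatorname{in}(U)$ count the arcs of $H$ leaving and entering $U$. Let $\partial U$ be the set of these arcs, and let $\operatorname{vol}(U)$ count the arcs with an end in $U$. "Connected" and "component" ignore directions. For connected $U$, let $\operatorname{ex}(U)$ be the number of arcs inside $U$ minus $(|U|-1)$.

Put $U_s=\{j:\theta_j>s\}$. An edge *crosses* $s$ if exactly one of its ends is in $U_s$. Put $g_e=\sigma(-h_e)=\min\{f_e,1-f_e\}$. Reversing all arcs replaces $\theta$ by $-\theta$ and preserves the law of $D$, so every statement below has a mirror image.

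A nonempty proper set $W$ is a *cap* if no boundary edge goes up from $W$, and a *cup* if none goes down. An arc entering a cap has flow $g_e$, and an arc leaving it has flow $1-g_e$. Conservation of flow gives

$$\sum_{e\in\partial W}g_e=\operatorname{out}(W)\ge1\tag{4}$$

for a cap, and the same with $\operatorname{in}(W)$ for a cup. Suppose $Z\ne H$ is a union of components of $U_t$. Applying (4) to $Z\cap U_s$ and using $h_eg_e\le1$, we get

$$\int_t^\infty\operatorname{out}(Z\cap U_s)\,ds\le\operatorname{vol}(Z).\tag{5}$$

Fix $\eta\in(0,1/e)$, and call $e$ *heavy* if $g_e\ge\eta$.

**Lemma 1 (Cost of Climbing).** *Let $F$ be a set of edges, let $J\subset\mathbb R$ have finite measure $|J|$, and let $\xi\ge0$. Suppose that for each $s\in J$, the edges of $F$ crossing $s$ have $\sum g_e\ge1-\xi$. Then the number of heavy edges in $F$ is at least*

$$(\kappa-5\xi)|J|-5|F|\eta\log(1/\eta).$$

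*Proof.* For $g\in(0,1/2)$ put $h=\log((1-g)/g)$ and $\varphi(g)=1/h$. Then $\varphi'(g)=(2\cosh(h/2)/h)^2$, which decreases in $h$ until $(h/2)\tanh(h/2)=1$ and increases afterwards. Hence $\varphi$ is concave and then convex, with its inflection point below $1/5$.

Its tangents at $1/4$ and $1/5$ are $a_4g-b_4$ and $a_5g+b_5$, where

$$a_4=4.418\ldots,\quad b_4=0.194\ldots,\quad a_5=3.252\ldots,\quad b_5=0.0709\ldots.$$

The first tangent lies below $\varphi$ everywhere, because it is negative at $0$. The second lies below $\varphi$ for $h\le10$, because at $h=10$ it is less than $0.1$. For $h>10$ we have $\varphi(g)\ge5g$.

Take any edges of positive length, with $\sum g_e=G$, and suppose that $d$ of them have length at most $10$.

- If $d\le4$, then $\sum1/h_e\ge a_4G-4b_4=4/\log3-a_4(1-G)$.
- If $d\ge5$, then $\sum1/h_e\ge a_5G+5b_5=\kappa-a_5(1-G)$.

Since $4/\log3>\kappa$, in both cases

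$$\sum 1/h_e\ge\kappa-5(1-G)_+.\tag{6}$$

Apply (6) to the heavy edges of $F$ crossing $s$, and integrate over $J$. Each heavy edge contributes at most one to the left side. Each other edge contributes at most $h_eg_e\le\eta\log(1/\eta)$ to the integral of $(1-G)_+$. ∎

**Lemma 2 (Long Cuts).** *Let $S$ be a nonempty proper set whose boundary edges are all longer than $\omega>0$, and suppose $\xi=|\partial S|e^{-\omega}<1$. Let $t\ge0$. Suppose $E$ contains every edge with an end in a component of $\{\theta>t\}$ or $\{\theta<-t\}$ that meets or is adjacent to $S$. Then the number of heavy edges in $E$ is at least*

$$2\kappa\omega-4\kappa t-10\xi\omega-5|E|\eta\log(1/\eta).$$

*Proof.* Let $s_1,s_2$ be the minimum and maximum of $\theta$ on $S$. Let $t_1,t_2$ be its minimum and maximum on $S$ together with its neighbors. The edges of $\partial S$ have $\sum g_e\le\xi$. Throughout, we consider only levels with $|s|>t$.

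*Case 1: $t_2-t_1\ge2\omega$.* Let $s\in(t_1,t_1+2\omega)$. If $s>t$, the component of $U_s$ containing the vertex that attains $t_2$ is a cap. Its boundary edges lie in $E$ and cross $s$. If $s<-t$, use the mirror image. Now (4) and Lemma 1 give the claim.

*Case 2: $t_2-t_1<2\omega$.* For $s\in(s_1,s_2)$, either $t_2<s+\omega$ and $S\cap U_s$ is a cap, or $t_1>s-\omega$ and $S\setminus U_s$ is a cup. By (4), the edges inside $S$ that cross $s$ have $\sum g_e\ge1-\xi$. They all lie in $E$.

Since $\xi<1$, the set $S$ is neither a cap nor a cup. It therefore has an outside neighbor $b$ above $s_1+\omega$ and another below $s_2-\omega$.

Let $s\in(s_2-\omega,s_1+\omega)$ with $s>t$. Remove $S$ from the component of $U_s$ containing $b$. What remains is a cap, since an edge going up from it into $S$ would end above $s+\omega>s_2$. Thus the edges of $E$ with both ends outside $S$ that cross $s$ have $\sum g_e\ge1-\xi$. The mirror image handles $s<-t$.

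The two edge sets are disjoint, and the two intervals have total length $2\omega$. Apply Lemma 1 to each. ∎

## Appendix B. The Random Digraph

From now on $m$ is large, and $C$ denotes constants that may depend on the fixed parameters. Put

$$\Lambda=L^{1/8},\qquad K=L^{1/2},\qquad\eta=L^{-1/4}.$$

**Lemma 3 (The Giant with Exponential Probability).** *For $c>1$ and $\delta>0$ there is $b>0$ such that the following holds with probability at least $1-e^{-bm}$. Some strong component of $D$ has at least $(\rho^2-\delta)m$ vertices, is reachable from at least $(\rho-\delta)m$ vertices, and reaches at least $(\rho-\delta)m$ vertices.*

*Proof.* Choose $\zeta>0$ so that $c_1=c-2\zeta>1$ and $\rho(c_1)\ge\rho-\delta/8$. Then $D$ contains independent digraphs $D_1,D_2,D_3$ with arc probabilities $c_1/m,\zeta/m,\zeta/m$. Each step below fails with probability $e^{-\Omega(m)}$.

Fix $c'\in(1,c_1)$ and $u>0$ with $c'(1-u)>1$. Run depth-first search on $D_1$, testing pairs as needed. It visits $um$ vertices within $um^2/c'$ tests. At that moment every finished vertex has been tested against all $(1-u)m$ unvisited vertices. So at most $um/(c'(1-u))$ vertices are finished, and the other visited vertices form a directed path of length $\Omega(m)$. An arc of $D_2$ from its last third to its first third closes a cycle $\mathcal C$ of length $\Omega(m)$.

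In $D_3$, the vertices outside $\mathcal C$ independently have an arc to $\mathcal C$ with probability at least a constant $\pi>0$, and likewise an arc from $\mathcal C$. Choose $R$ with $(1-\pi)^R\le\delta/8$.

Delete from $D_1$ all arcs at vertices of degree above a constant $d$. Let $V^+$ and $V^-$ be the sets of vertices that then have at least $R$ descendants and at least $R$ ancestors, respectively. The forward and backward neighborhoods of a vertex converge to independent Poisson branching processes. Hence, for large $d$,

$$\mathbb E|V^\pm|\ge(\rho-\delta/2)m,\qquad \mathbb E|V^+\cap V^-|\ge(\rho^2-\delta/2)m.$$

One arc changes these counts by a bounded amount. By the variance form of the bounded differences inequality (McDiarmid 1998), they are within $\delta m/8$ of their means.

Given $D_1$ and $D_2$, fix $R$ nearest descendants of each vertex of $V^+$. With probability at most $\delta/8$, none of them lies on $\mathcal C$ or has an arc of $D_3$ to $\mathcal C$. Each vertex is chosen boundedly many times. By bounded differences, all but $3\delta m/16$ vertices of $V^+$ reach $\mathcal C$. The mirror image holds for $V^-$. The strong component containing $\mathcal C$ is as required. ∎

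Call a vertex of a subgraph *straight* if it has exactly one in-arc and one out-arc there. Consider oriented trees with at most $k$ vertices and at most $r$ marked vertices, where the marks include a root and all non-straight vertices. Contracting the unmarked paths shows that the number of isomorphism types is at most

$$8^r\binom{k+r}{r}.\tag{7}$$

**Lemma 4 (Good Digraphs).** *There are constants $a\in(0,1)$, $C_0\ge1$ and $C$ such that w.h.p. $D$ is* good, *meaning:*

*(G1) All degrees are at most $L$. We have $0.9\rho^2m\le|H|\le1.1\rho^2m$, and other strong components have at most $0.1\rho^2m$ vertices.*

*(G2) Every $U$ with $|U|\le m/(ec)^2$ spans at most $|U|+C|U|/\log(m/|U|)$ arcs.*

*(G3) Every $U$ has $\operatorname{vol}(U)\le C|U|\log(em/|U|)$. If $U$ is connected, then $\operatorname{vol}(U)\le C(|U|+L)$.*

*(G4) Call a connected $U\subset H$* poor *if $|U|\le|H|/2$ and $\min\{\operatorname{out}(U),\operatorname{in}(U)\}<a|U|$. Every poor set has fewer than $C_0L$ vertices. At most $me^{-a\Lambda}$ vertices lie in poor sets of size at least $\Lambda$.*

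*Proof.* (G1) follows from Section 3.3 and a binomial tail bound.

For (G2), the expected number of $k$-sets spanning $k+j$ arcs is at most $(e^2c)^k(eck/m)^j\le(e^2c)^k(k/m)^{j/2}$. For $j>Ck/\log(m/k)$ and large $C$, this is at most $2^{-k}(k/m)^{1/4}$, which sums to $o(1)$.

For (G3), at least $j\ge12ck$ arcs meet a given $k$-set with probability at most $2^{-j}$. There are at most $(em/k)^k$ such sets, and the expected number of $k$-vertex trees in $D$ is at most $m(2ec)^k$. Union bounds give both claims.

For (G4), put $c_2=(1+e^{-\beta})/2<1$. Form $D'$ by deleting each arc of $D$ independently with probability $\zeta$. Let $W$ be the set of vertices that cannot reach, in $D'$, a strong component larger than $0.6\rho^2m$. By Lemma 3 and monotonicity, there is $b>0$ such that, for all small $\zeta$,

$$\Pr(c|W|/m>c_2)\le e^{-bm}.$$

Given $W$, the digraph $D'[W]$ is conditioned only on having no such component. By Harris's inequality, it is stochastically dominated by the unconditioned digraph on $W$.

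Suppose (G1) holds, and a vertex $v$ lies in a connected $U\subset H$ with $|U|=k\le|H|/2$ and $r=\operatorname{out}(U)<ak$. Every vertex of $U$ can reach, within $U$, the tail of an outgoing arc. So $U$ has a spanning forest directed toward at most $r$ roots. Add fewer than $r$ arcs to obtain a spanning tree.

With probability at least $\zeta^{ak}(1-\zeta)^k$, this tree survives in $D'$ and all $r$ outgoing arcs are deleted. Then $U\subseteq W$. Indeed, a strong component of $D'$ larger than $0.6\rho^2m$ lies in $H$ and meets $H\setminus U$, which $U$ can no longer reach.

Let $T_0$ be the smallest subtree containing $v$ and the roots. It has at most $r+1$ leaves and $r-1$ branch vertices. It has at most $r-1$ vertices with two or more out-arcs, and at most $r$ sinks. Thus at most $4ak$ of its vertices are non-straight or equal to $v$. Moreover, at least $k$ vertices of $W$ can reach $T_0$.

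We bound the probability that such a $T_0$ exists, given $c|W|/m\le c_2$. A fixed shape with $j$ vertices has at most $c_2^{j-1}$ copies rooted at $v$ in expectation. Given a copy, the number of vertices reaching it is dominated by the total size of $j$ independent binomial branching processes with mean at most $c_2$.

Choose $u\in(0,b]$, depending only on $c_2$ and $b$, so that the size $N$ of one such process satisfies $\mathbb Ee^{uN}\le1/c_2$. Each shape then contributes at most $e^{-uk}/c_2$.

Next fix $\zeta$ with $1-\zeta\ge e^{-u/8}$. Finally choose $a\le u/4$ so small that $\zeta^a\ge e^{-u/8}$ and that (7), with $\lfloor4ak\rfloor$ marks, is at most $e^{uk/4}$. The probability that (G1) holds and $v$ lies in such a set $U$ is then at most $Ce^{-uk/2}$. Summing over $k$, adding the mirror image and applying Markov's inequality gives (G4). ∎

Splitting a set into its components shows that, for good $D$ and every $U\subset H$ with $|U|\le|H|/2$,

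$$\min\{\operatorname{out}(U),\operatorname{in}(U)\}\ge\max\Big\{\frac{|U|}{C_0L},\ \frac{|U|-me^{-a\Lambda}}{\Lambda}\Big\}.\tag{8}$$

Fix a small $\epsilon>0$. A *thin graph* is a connected subgraph $T\subseteq H$ with $|T|\le L^7$ vertices, together with a nonempty vertex set $Q$, such that:

- every vertex outside $Q$ is straight in $T$;
- in each component of $T-Q$, either all vertices have out-degree one in $H$, or all have in-degree one in $H$.

Its *cost* is $(\beta-\epsilon)|T|-60|Q|\log L$.

**Lemma 5 (Thin Graphs Are Rare).** *For fixed $\gamma$, w.h.p. fewer than $m^{1-\gamma}$ vertices lie in thin graphs of cost at least $\gamma L$. In particular, w.h.p. every thin graph has cost less than $L$.*

*Proof.* First count thin trees with $k$ vertices and $|Q|=r'$. Including a choice of "in" or "out" for each component of $T-Q$, there are at most $(16k)^{r'}$ shapes. Each shape has at most $m^k$ placements, and the arcs of a placement are present with probability $(c/m)^{k-1}$.

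Fix a placement on a set $X$, and expose $D-X$. By Lemma 3, except with probability $e^{-\Omega(m)}$, it has a strong component larger than $0.1\rho^2m$ that is reachable from, and reaches, at least $(\rho-\epsilon/(2c))m$ vertices. Under (G1) this component lies in $H$.

A vertex of $X\setminus Q$ with out-degree one in $H$ has no arc to any vertex of $D-X$ that reaches this component. The mirror image holds for in-degree one. These $k-r'$ events are independent, and each has probability at most $e^{-c\rho+\epsilon/2}$. The expected number of thin trees, counted when $D$ is good, is therefore at most

$$m\,e^{-(\beta-\epsilon/2)k}L^{8r'}.$$

Given a thin graph with $|Q|=r$, take a spanning tree and add to $Q$ the ends of the discarded arcs. By (G2), this gives a thin tree on the same vertices with $r'\le3r+Ck/L$. If the cost is at least $\gamma L$, the last display is at most $m^{1-\gamma}L^{-36}$. Sum over $k,r,r'\le L^7$, multiply by $k$, and apply Markov's inequality. ∎

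## Appendix C. Peaks and Valleys

**Outline.** **I.** Few scores are extreme (Lemma 6). **II.** Extreme scores do not percolate (Lemmas 7 and 8). **III.** Every small set with a long boundary therefore comes with a thin graph (Lemma 9).

**Lemma 6 (The Bulk).** *If $D$ is good, at most $4me^{-a\Lambda}$ vertices have $|\theta_j|>K$.*

*Proof.* Let $t\ge0$, and suppose $|U_{t+h}|\ge\max\{|U_t|/2,\,2me^{-a\Lambda}\}$. By (8), $\operatorname{out}(U_s)\ge|U_t|/(4\Lambda)$ for $s\in[t,t+h]$. Then (5) and (G3) give $h\le C\Lambda^2$.

So $|U_t|$ halves every $O(\Lambda^2)$ units of height until it is below $2me^{-a\Lambda}$. This takes $O(\Lambda^3)=o(K)$ units. Add the mirror image. ∎

**Lemma 7 (Few High In-Neighbors).** *W.h.p. the following holds for every connected $Y\subset H$ such that $L\le|Y|\le L^3$ and $H\setminus Y$ is strongly connected. At most $C|Y|/\Lambda$ arcs go from $U_{4K}\setminus Y$ into $Y$.*

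*Proof.* Fix a set $Y$ of size $k\in[L,L^3]$. Expose all arcs except those entering $Y$ from outside. Let $H_0$ be the largest strong component of $D-Y$.

A *completion* is a choice of the unexposed arcs for which the digraph is good and its largest strong component is $H_0\cup Y$. If $D$ is good and $Y$ is as in the statement, then $D$ is a completion. Let $R$ be the set of vertices of $H_0$ that have $\theta_j>4K$ in *some* completion. This set depends only on the exposed arcs. We claim that

$$|R|\le me^{-a\Lambda/2}.$$

Given the claim, at least $C_1k/\Lambda$ arcs go from $R$ to $Y$ with probability at most

$$(ec\Lambda e^{-a\Lambda/2})^{C_1k/\Lambda}\le e^{-aC_1k/4}$$

for $C_1\ge1$. The expected number of connected $k$-sets is at most $m(2ec)^k\le(2e^2c)^k$, and connectedness of $Y$ is decided by the exposed arcs. A union bound with large $C_1$ proves the lemma.

To prove the claim, fix one completion, with component $H^0=H_0\cup Y$ and estimate $\theta^0$.

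**I. Pruning.** By (8), $H^0$ has edge expansion at least $h=1/(C_0L)$. Delete $X=Y\cup\{|\theta^0|>K\}$. Then repeatedly delete any set $U$ that contains at most half of the remaining vertices and has fewer than $h|U|/4$ edges to the other remaining vertices.

The union $W$ of these sets satisfies $|\partial W|\le L|X|+h|W|/4$. If $|W|\le|H^0|/4$ before a step, then $|W|\le5|H^0|/8$ after it, and so $|\partial W|\ge3h|W|/5$. This forces $|W|\le3L|X|/h=o(m)$, so the condition persists.

The process ends with a graph $H^*\subseteq H_0$ of edge expansion at least $h/4$, on which $|\theta^0|\le K$. By Lemma 6, $|H_0\setminus H^*|\le CL^2me^{-a\Lambda}$.

**II. Subsolutions.** For $\vartheta\in\mathbb R^{H_0}$, define the net outflow within $H_0$ by

$$G_j(\vartheta)=\sum_{j\to i}\sigma(\vartheta_j-\vartheta_i)-\sum_{i\to j}\sigma(\vartheta_i-\vartheta_j).$$

Let $b_j$ be the number of arcs from $Y$ to $j$. Call $\vartheta$ a *subsolution* if $G_j(\vartheta)\le b_j$ for all $j$. The estimate of every completion restricts to a subsolution. Since $G_j$ is nonincreasing in the coordinates other than $j$, a pointwise maximum of subsolutions is a subsolution.

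For a subsolution $\vartheta$ and a level $t$, put $\psi=\min\{1,(\vartheta-\theta^0-t)_+\}$. Then

$$\sum_{j\to i}\big(\sigma(\vartheta_j-\vartheta_i)-\sigma(\theta^0_j-\theta^0_i)\big)(\psi_j-\psi_i)=\sum_j\psi_j\big(G_j(\vartheta)-G_j(\theta^0)\big)\le2Lk.$$

Every term on the left is nonnegative. For an arc of $H^*$, the term is at least $\frac14e^{-2K-1}(\psi_j-\psi_i)^2$. If $\psi$ vanishes on half of $H^*$, Cheeger's inequality gives $\sum_{H^*}\psi_j^2\le e^{2K}L^{O(1)}$. With $N=\lceil e^{3K}\rceil=m^{o(1)}$, we conclude:

$$\vartheta-\theta^0\le t\text{ on half of }H^*\ \Longrightarrow\ \vartheta-\theta^0\le t+1\text{ on all but }N\text{ vertices of }H^*.\tag{9}$$

**III. All completions at once.** By Lemma 6 and (9), each completion has $\theta-\theta^0\le2K+1$ on all but $N$ vertices of $H^*$.

Suppose that $R\cap H^*$ contains $N+1$ vertices. Choose a witnessing completion for each, and let $\vartheta$ be the maximum of their estimates. Then $\vartheta-\theta^0\le2K+1$ on all but $N(N+1)=o(m)$ vertices of $H^*$. By (9), it exceeds $2K+2$ on at most $N$ vertices of $H^*$. But it exceeds $3K$ on all $N+1$ chosen vertices, a contradiction.

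Hence $|R|\le N+|H_0\setminus H^*|$, which proves the claim. ∎

**Lemma 8 (No Percolation).** *W.h.p., every component of $U_{5K}$ has fewer than $C_0L$ vertices.*

*Proof.* Suppose a larger component exists. Repeatedly delete a lowest vertex and keep a largest remaining component. Stop at the last set $Z$ with at least $C_0L$ vertices. It is a connected cap, and $|Z|\le C_0L^2+1$ by (G1). By (G4), at least $a|Z|$ arcs leave $Z$. Each carries flow at least $1/2$.

Order the strong components of $H-Z$ topologically. Let $H_0$ be one with at most $|H|/2$ vertices before it and at most $|H|/2$ after it. Arcs enter the earlier part only from $Z$, and leave the later part only for $Z$. By (8), the set $Y=H\setminus H_0$ has size $L^{O(1)}$.

Let $Z^-$ consist of $Z$ and the vertices that cannot reach $H_0$ in $H-Z$. Let $Z^+$ be its mirror image, so that $Y=Z^-\cup Z^+$. The set $Z^-$ is connected, and all arcs leaving it start in $Z$. By (G3) and (G4),

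$$a|Z^-|\le\operatorname{vol}(Z)\le C|Z|.$$

The same holds for $Z^+$. Thus $Y$ is connected, $\operatorname{vol}(Y)\le C|Z|$, and Lemma 7 applies to $Y$. By (G2), $\operatorname{ex}(Y)=o(|Z|)$.

Build a spanning tree of $Y$ from three parts: a spanning tree of $Z$, a forest directing $Z^-\setminus Z$ toward $Z$, and a forest directing $Y\setminus Z^-$ away from $Z^-$. This tree has no arc from $Z$ to $Z^-\setminus Z$, and none from $Y\setminus Z^-$ to $Z^-$. So $H$ has only $o(|Z|)$ arcs of these two kinds.

For $s\in(4K,5K)$, consider $Z^-\cap U_s\supseteq Z$. Its outflow is at least $(a/2-o(1))|Z|$. Only $o(|Z|)$ arcs enter it from $U_s$, by Lemma 7 and the previous paragraph. Every other entering arc crosses $s$ upward and carries flow $g_e$. Integrating over $s$ gives

$$K(a/2-o(1))|Z|\le\sum_{e\text{ meeting }Y}h_eg_e\le C|Z|,$$

which is false for large $m$. ∎

Assume now that $D$ is good, and that Lemma 8 and its mirror image hold. Each component $Z$ of $U_{5K}$ has volume at most $CL$. By (5), we can choose a level $s_Z\in[5K,5K+L^{3/4}]$ with $\operatorname{out}(Z\cap U_{s_Z})\le CL^{1/4}$.

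A *peak* is a component of some $Z\cap U_{s_Z}$ that contains a vertex with $\theta_j>\epsilon L$. *Valleys* are the mirror images of peaks, and a *tower* is a peak or a valley. Towers are disjoint, have fewer than $C_0L$ vertices each, and cover $\{|\theta|>\epsilon L\}$.

Write $d_j^+$ for out-degree in $H$. By (G2), every peak $P$ satisfies

$$\operatorname{out}(P)\le CL^{1/4},\qquad\sum_{j\in P}(d_j^+-1)\le CL^{1/4}.\tag{10}$$

By (4) and Lemma 1, at least $(\kappa\epsilon-o(1))L$ heavy edges meet each tower.

**Lemma 9 (Extracting a Thin Graph).** *Let $S$ be connected, with $|S|\le L^4$. Call a tower* near *if it meets or is adjacent to $S$. Let $E$ be the set of edges meeting near towers, and let $r$ count the edges of $\partial S$ with neither end in a tower. There is a thin graph $T$ such that:*

*(a) $T$ meets every near tower, and contains every vertex of $S$ that is in no tower;*

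*(b) $|S|+|E|\le C|T|$, and $E$ has at most $(1+o(1))|T|$ heavy edges;*

*(c) the cost of $T$ is at least $(\beta-2\epsilon)|T|-C(1+r)\log L$.*

*Proof.* Let there be $\nu$ near towers. Let $\Gamma$ be their union with $S$, and let $S_0$ be the part of $S$ outside all towers. Then $\Gamma$ is connected and $|\Gamma|\le L^7$. Divide it into *pieces*: the $\nu$ towers and the $n_0$ components of $S_0$. Call an edge between different pieces a *link*, and let there be $\mu$ links.

**I. Outside the towers.** Contracting the pieces gives $\mu\le\nu+n_0+\operatorname{ex}(\Gamma)$. Each component of $S_0$ has at least two boundary edges, so $2n_0\le\mu+r$. Hence

$$\mu\le2\nu+2\operatorname{ex}(\Gamma)+r.$$

The out-degrees in $S_0$ are positive and sum to at most $|S_0|+\operatorname{ex}(\Gamma)+\mu+r$. The same holds for in-degrees. Put into $Q$ the vertices of $S_0$ that are not straight in $H$ or that meet $\partial S_0$. There are $O(\nu+\operatorname{ex}(\Gamma)+r)$ of them.

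**II. Inside a tower.** Let $P$ be a near peak; valleys are treated by the mirror image. Its *primary seeds* are its link ends, its vertices with $d^+_j\ge2$, and the tails of the arcs leaving $P$. Its *seeds* are these, together with the tails in $P$ of heavy arcs. Let $P^\circ$ be the set of vertices reachable within $P$ from a seed.

Each vertex of $P\setminus P^\circ$ has a single out-arc, and following these arcs leads to $P^\circ$. No arc goes from $P^\circ$ to $P\setminus P^\circ$. Thus $P\setminus P^\circ$ consists of pendant trees, and $P^\circ$ is connected.

The total flow entering $P$ is at most $\operatorname{out}(P)$, and the same bound holds for $P^\circ$. Heavy arcs carry flow at least $\eta$. By (10), it follows that:

- at most $CL^{1/2}$ heavy arcs enter $P$;
- at most $CL^{1/2}$ tails of heavy arcs in $P^\circ$ have no in-arc from $P^\circ$.

The first bound and (10) show that at most $|P^\circ|+CL^{1/2}$ heavy edges meet $P$. In particular, $|P^\circ|\ge\epsilon L$.

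Put into $Q$ the primary seeds and the vertices whose in-degree within $P^\circ$ is not one. Vertices of in-degree zero are seeds, and have been counted above. By (G2), those of in-degree at least two outnumber them by at most a constant. So $P$ contributes $O(L^{1/2})$ vertices to $Q$, plus a constant times its number of link ends.

**III. Assembly.** Let $T$ be induced by $S_0$ and the sets $P^\circ$. If $Q$ is empty, add one vertex to it. All links are retained, so $T$ is connected and is a thin graph.

We have $\nu\le|T|/(\epsilon L)$. This gives $|\Gamma|+|E|\le C|T|$ and part (b). By (G2), $\operatorname{ex}(\Gamma)\le1+C|T|/L$. Therefore $|Q|\le C(1+r)+C|T|L^{-1/2}$, which gives (c). ∎

Together with Lemma 5, this shows that w.h.p. every $S$ as in Lemma 9 satisfies

$$|S|+|E|\le C(L+r\log L).\tag{11}$$

## Appendix D. Proofs of the Main Results

### D.1. Proof of Proposition 1

Take $\epsilon<x/2$, and call an edge *short* if its length is at most $xL$. An edge with neither end in a tower is short.

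**I. Large sets expand along short edges.** Suppose that $U$ is connected, that $L^4<|U|\le|H|/2$, and that fewer than $|U|/L^4$ edges of $\partial U$ are short. By (8), at least $|U|/(2C_0L)$ edges are not short. Each has an end with $|\theta|>K$. Lemma 6 gives $|U|\le me^{-a\Lambda/2}$, and then (G2) gives $\operatorname{ex}(U)\le C|U|/\Lambda$.

Partition $U$ into connected parts with sizes between $L^2$ and $2L^3$. To do so, root a spanning tree, repeatedly cut off a minimal rooted subtree with at least $L^2$ vertices, and merge the remainder into an adjacent part.

At most $C|U|/\Lambda$ edges join different parts. Some part $S$ therefore has $r\le C|S|/\Lambda$, in the notation of Lemma 9. This contradicts (11), because $|S|\ge L^2$ and $\log L=o(\Lambda)$.

It follows that each component of the graph of short edges has either at most $L^4$ vertices or more than $|H|/2$. A large component has edge expansion at least $L^{-4}$. Indeed, its connected subsets of size above $L^4$ are covered by the argument just given, and each smaller one has at least one short boundary edge.

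**II. Few vertices lie in small components.** Let $S$ be a component with $|S|\le L^4$. Then $r=0$, and (11) gives $|E|\le CL$. Apply Lemma 2 with $\omega=xL$ and $t=\epsilon L$, noting that $\xi\le L^5m^{-x}$. It shows that $E$ has at least $(2\kappa x-4\kappa\epsilon-o(1))L$ heavy edges.

The thin graph of Lemma 9 thus has cost at least

$$(\beta-2\epsilon)(2\kappa x-4\kappa\epsilon-o(1))L\ge(x/\alpha-\delta/2)L,$$

if $\epsilon$ is small enough. Every vertex of $S$ lies in this thin graph or in a tower that meets it. By Lemma 5, the small components contain at most $C_0L\,m^{1-x/\alpha+\delta/2}$ vertices in total.

We may assume $\delta<x/\alpha$. The small components then cover $o(m)$ vertices, so the large component $H_x$ exists. ∎

### D.2. Proof of Proposition 2

Let $k=\lceil xL/\log2\rceil$, so that $e^{-5\beta k}=\Theta(m^{-x/\alpha})$. We expose $D$ in four stages. Each succeeds w.h.p.

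**I. Probes.** Fix a set $X$ of $\lfloor m/L^4\rfloor$ vertices, and expose all arcs into it. Their tails form a set $Y$ of size $O(m/L^4)$.

Call $z\in X$ a *probe* if it has no arc into $X$ and exactly one in-neighbor $y$, where $y\notin X$ and $y$ has no other arc into $X$. A fraction $ce^{-c}+o(1)$ of $X$ are probes.

Reserve $\lfloor m/L^4\rfloor$ *hubs* outside $X\cup Y$. Let $V'$ be the set of vertices that are neither hubs nor in $X\cup Y$.

**II. Trees.** Make $\lfloor m/L^5\rfloor$ trials. Each explores forward from an unexamined vertex of $V'$, exposing all out-arcs except those to hubs. A trial fails if it finds more than $L^2$ vertices. It also fails if it finds an arc to $Y$, to a vertex examined earlier, or to a vertex it has already found.

A trial succeeds if it ends with an out-tree containing a directed path $u_1\to\dots\to u_k$ from the root. Fix one such path in each successful tree.

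At most $m/L^3$ vertices are examined in total. So each tree with at most $L^2$ vertices has $1-o(1)$ times its probability under a Poisson$(c)$ branching process, whatever the earlier trials did.

Conditioned on extinction, that process is Poisson$(e^{-\beta})$. It then survives $k-1$ generations with probability $\Theta(e^{-\beta k})$ (Athreya and Ney 1972), and exceeds $L^2$ vertices with probability $e^{-\Omega(L^2)}$. We thus obtain $\lfloor me^{-\beta k}/L^6\rfloor$ disjoint trees.

**III. Joining.** Expose the arcs from these trees to the hubs, and the remaining out-arcs of the probes. A tree *joins* the hub $v$ if its only arc to a hub is $u_k\to v$. A probe joins $v$ if its only out-arc goes to $v$.

Trees and probes act independently. Each joins at most one hub, and joins a given hub with probability $\Theta(1/m)$. A hub is therefore joined by at least five trees and a probe with probability at least $e^{-5\beta k}L^{-O(1)}$.

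These events are negatively associated across hubs (Dubhashi and Ranjan 1998). By Chernoff's bound, at least $m^{1-x/\alpha-o(1)}$ hubs are so joined. For each of them, select five trees and a probe.

**IV. Anchoring.** Expose the digraph on the unexamined vertices of $V'$. It has a strong component $H_0$ with at least $\rho^2m/2$ vertices, and $H_0\subseteq H$ by (G1). For each selected hub $v$, with probe $z$ and in-neighbor $y$, require that:

- $v$ has exactly one out-arc, and it goes to $H_0$;
- each of the five roots has at least $\sqrt L$ in-arcs from $H_0$;
- $y$ has at least $\sqrt L$ out-arcs to $H_0$, and an in-arc from $H_0$.

The requirements for different hubs concern disjoint sets of unexposed arcs. Each hub passes with probability $\exp(-O(\sqrt L\log L))=m^{-o(1)}$. Hence at least $m^{1-x/\alpha-o(1)}$ hubs pass.

Consider a hub that passes. The five paths, together with $v$, $y$ and $z$, lie in $H$. The other vertices of the five trees cannot reach $H$. So every path vertex has out-degree one in $H$.

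The outflow of $v$ is less than one, so the last arc of some path carries flow less than $1/5$. Each vertex on that path has only one out-arc, so all earlier arcs of the path also carry less than $1/5$. Each of these $k$ arcs raises $\theta$ by more than $\log4$. Thus

$$\theta_v\ge\theta_{u_1}+k\log4.$$

By (10) and its mirror image, $y$ lies in no peak and $u_1$ lies in no valley. Hence $\theta_y\le\epsilon L$ and $\theta_{u_1}\ge-\epsilon L$. The two arcs at $z$ carry equal flow, so

$$\theta_z-\theta_y=\theta_v-\theta_z\ge k\log2-\epsilon L\ge(x-\epsilon)L.$$

Take $\epsilon\le\delta$. If this common length exceeds $(x+\delta)L$, then $z\notin H_{x+\delta}$. By Proposition 1, that happens for at most $m^{1-x/\alpha-\delta/(2\alpha)}$ probes, which we discard. ∎

### D.3. Proof of Theorem 1

**(a)** Every row of $A$ sums to two. By (8) and Cheeger's inequality, $H$ has algebraic connectivity at least $1/(CL^3)$.

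The bipartite graph of $A$ is the subdivision of $H$. Take values $u_j$ on items and $u_e$ on observations. Let $\mathcal Q=\sum_e\sum_{j\in e}(u_e-u_j)^2$, and let $\bar u$ be the unweighted mean over items. Since $\mathcal Q\ge\frac12\sum_{j\to k}(u_j-u_k)^2$, we have

$$\sum_j(u_j-\bar u)^2\le CL^3\mathcal Q,\qquad \sum_e(u_e-\bar u)^2\le2\mathcal Q+2L\sum_j(u_j-\bar u)^2 .$$

Thus $\lambda_{-2}(\mathcal L)\ge1/(CL^4)$.

**(b) and (c).** Let $\bar u$ now be the unweighted mean of $u$ on $H_x$. Proposition 1, Cheeger's inequality, (2) and $q_j\le L$ give

$$\frac1n\sum_{j\in H_x}q_j(u_j-\bar u)^2\le8L^{10}m^x\,\mathcal E(u).\tag{12}$$

Apply this to vectors that vanish outside $H_x$ and have $\bar u=0$. By the min–max principle, $I-M$ has at most $|H\setminus H_x|+1$ eigenvalues below $m^{-x}/(8L^{10})$. If $x>\alpha$, then w.h.p. $H_x=H$. Letting $x$ vary gives both upper bounds.

For the lower bounds, consider vectors supported on the middle vertices $z$ of Proposition 2. These vertices are pairwise nonadjacent and have $q_z=1$. By (2), every such vector satisfies $\mathcal E(u)\le2m^{-x+\delta}\langle u^2\rangle$. So $I-M$ has at least $m^{1-x/\alpha-\delta}$ eigenvalues that are at most $2m^{-x+\delta}$. Exactly one of them is zero. Letting $x$ and $\delta$ vary completes the proof. ∎

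### D.4. Proof of Theorem 2

Write $w=s/\hat s$. With entrywise reciprocals, iteration (1) becomes

$$1/w^+=\operatorname{diag}(q)^{-1}\hat A^T\big(1/(\hat Aw)\big).\tag{13}$$

Both $\hat A$ and $\operatorname{diag}(q)^{-1}\hat A^T$ are row-stochastic. Hence $\min w\le w_j^+\le\max w$, and all iterates stay in $[1/2,2]^H$. Jensen's inequality gives

$$w^+\le Mw,\qquad1/w^+\le M(1/w).$$

Following He (2026), put $\Phi(w)=\langle w^2\rangle\langle w^{-2}\rangle-1$. This is half the mean of $(w_j/w_k-w_k/w_j)^2$ over independent $j$ and $k$. Also,

$$\operatorname{gap}(s)=\frac1n\sum_e\big[\log(\hat Aw)_e-(\hat A\log w)_e\big].$$

On $[1/2,2]^H$, it follows that, up to absolute constants,

$$\Phi(w)\asymp\operatorname{Var}(w)\asymp\operatorname{err}(s),\qquad\operatorname{gap}(s)\asymp\mathcal E(w).$$

Note that $n=\Theta(m)$ for good $D$.

**I. Upper bounds.** Since $0\preceq M\preceq I$, we have $\langle(Mw)^2\rangle\le\langle w^2\rangle-\mathcal E(w)$ and $\langle(M(1/w))^2\rangle\le\langle w^{-2}\rangle$. Therefore

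$$\Phi(w^+)\le\Phi(w)-\mathcal E(w)/4.\tag{14}$$

By (12),

$$\Phi(w)\le CL^{10}m^x\mathcal E(w)+\Phi_\infty,\qquad \Phi_\infty=CL|H\setminus H_x|/m.$$

So $(\Phi-\Phi_\infty)_+$ shrinks by a fraction at least $m^{-x}/(CL^{10})$ per iteration. From time $t_0=\lceil m^{x+\delta}\rceil$ onward,

$$\operatorname{err}\le C\Phi\le C\Phi_\infty+C\exp(-m^{\delta/2}).$$

The gap is nonincreasing. Summing (14) from $t_0$ to $2t_0-1$ shows that $\operatorname{gap}\le C\Phi(w^{(t_0)})/t_0$ from time $2t_0$ onward.

By Proposition 1, $\Phi_\infty\le m^{-x/\alpha+2\delta}$, and $\Phi_\infty=0$ if $x>\alpha$. For $T_{\rm err}$, take any $x>\alpha\min\{\gamma,1\}$. For $T_{\rm gap}$, take any $x>\alpha\min\{\gamma/(1+\alpha),1\}$. Taking $\delta$ small gives the upper bounds.

**II. Lower bounds.** Let $\mathcal Z$ be the set of middle vertices from Proposition 2, with $\delta<x/2$. Start with $w=1/2$ on $\mathcal Z$ and $w=1$ elsewhere. All iterates then satisfy $w\le1$.

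If the arcs at $z\in\mathcal Z$ carry flow $f\le m^{-x+\delta}$, then (13) reads

$$\frac1{w_z^+}=\frac{1-f}{(1-f)w_z+fw_y}+\frac f{fw_z+(1-f)w_v}=\frac1{w_z}+O(f).$$

Hence $w_z=1/2+o(1)$ for every $z\in\mathcal Z$ at time $t=\lfloor m^{x-2\delta}\rfloor$.

The sum $\sum_jq_j(1/w_j-1)$ has nonnegative terms and starts at $|\mathcal Z|$. It does not increase, because $1/w^+\le M(1/w)$. At time $t$, the vertices of $\mathcal Z$ still contribute $(1-o(1))|\mathcal Z|$ to it. So $w_y\ge0.9$ for all but $o(|\mathcal Z|)$ of the disjoint pairs $(y,z)$.

The edge of each such pair has length at most $(x+\delta)L$. By (2), at time $t$,

$$\operatorname{err}\ge m^{-x/\alpha-\delta}/C,\qquad\operatorname{gap}\ge m^{-x/\alpha-x-2\delta}/C.$$

For $T_{\rm err}$, take any $x<\alpha\min\{\gamma,1\}$. For $T_{\rm gap}$, take any $x<\alpha\min\{\gamma/(1+\alpha),1\}$. Taking $\delta$ small gives the lower bounds. ∎
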